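# Which Functions Does the Nearest Neighbor Rule Learn from Stationary Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and So proved that the nearest neighbor rule is online consistent under ergodically dominated processes when the label function has negligible boundary. Under a stronger condition on the process, they proved it for all measurable functions. We determine how far these results extend for stationary ergodic processes. Fix a marginal distribution, such as any density on $\mathbb R^d$. We give a necessary and sufficient condition on the label function for consistency under every stationary ergodic process with that marginal. It is a summability test on the fraction of wrong labels in small balls, taken over blocks of scales that grow like a tower of exponentials. For the Cantor set that loses a fraction $a_k$ of its length at stage $k$, the test reads $\sum_k ka_k<\infty$. When the test fails, the rule fails on a generic factor of an i.i.d. process, and its mistake rate can equal one.

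## 1 Introduction

An online learner sees instances $\mathbb X=(X_1,X_2,\dots)$ from a metric space $(\mathcal X,\rho)$. At time $n$ it guesses the label $\eta(X_n)$ and is then told the answer. The *nearest neighbor rule* (Fix and Hodges, 1951) guesses $\eta(\tilde X_n)$, where $\tilde X_n$ is an earlier instance closest to $X_n$. Let $M_N$ count its mistakes at times $2,\dots,N$. Its *mistake rate* is $\limsup_N M_N/N$, and it is **online consistent** if this rate is zero almost surely.

Dasgupta and So (2024) give two sufficient conditions, both relative to a reference measure $\nu$.

- Their Theorem 7 needs only *ergodic domination*: sets of small mass are visited with small long-run frequency. In exchange, $\eta$ must have *negligible boundary*, meaning that it is constant near almost every point.
- Their Theorem 12 allows every measurable $\eta$ on an upper doubling space. In exchange, it needs *uniform domination*: sets of small mass are unlikely at every step, whatever the past.

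The most familiar ergodically dominated processes are the stationary ergodic ones with marginal $\nu$. Their past may determine their future, so in general only the first theorem applies. Is its hypothesis on $\eta$ needed for them?

The known counterexample under ergodic domination, due to Blanchard (2022), does not decide this. Its label function is the indicator of a null set, which a process with marginal $\nu$ never visits. We show that the answer lies strictly between the two theorems, and we locate it exactly.

### 1.1 Main results

**An exact criterion.** Let $\beta_j(x)$ be the fraction of the ball $B(x,2^{-j})$ whose label differs from that of $x$. For a density on $\mathbb R^d$, every measurable function has $\beta_j\to0$ almost everywhere. A function with negligible boundary has $\beta_j=0$ eventually. Stationary processes are sensitive to an intermediate property, the convergence of $\sum_j\beta_j(x)$.

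Convergence almost everywhere is sufficient for consistency, but it is not necessary. Roughly, only the scales $\log N\lesssim j\lesssim N$ matter at time $N$, and the rule fails only if many points are vulnerable at the same time. We capture this with an *index* $\theta\in[0,1]$ (Definition 5). The largest mistake rate over stationary ergodic processes with marginal $\nu$ lies between $\theta$ and $3\theta$. So the rule is consistent for all of them exactly when $\theta=0$ (Theorem 6).

**Failure is generic.** The lower bound needs no special dynamics. On every nonatomic invertible ergodic system, a Baire-generic observable with law $\nu$ produces mistake rate at least $\theta$ (Theorem 12). In particular, the process can be a factor of an i.i.d. sequence. There are functions on $[0,1]$ with $\theta=1$.

**Two neighboring questions.** We also characterize consistency in expectation, which holds for a strictly larger class of functions (Theorem 19). If the marginal is only known to be absolutely continuous with respect to $\nu$, the hypothesis of Dasgupta and So becomes necessary, once the labels of null sets are ignored (Corollary 20).

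**Notation.** Throughout, $\mathcal X$ is complete and separable, $\nu$ is a Borel probability measure, and $\eta$ is Borel with countably many values. Balls are open. Our results do not depend on tie-breaking: the upper bounds allow any choice of $\tilde X_n$, and the lower bounds count only times at which every nearest neighbor has the wrong label.

## 2 A threshold for fat Cantor sets

We start with the mechanism of failure, which is the one used by Blanchard (2022).

**Example 1 (One instance, many mistakes).** On the line, present a point $y$ with label 0, followed by points $y+r/3,\ y+r/9,\dots,\ y+r/3^k$ with label 1. If no other instance is nearby, each of these $k$ points has nearest neighbor $y$ and is misclassified.

A stationary process has a limited supply of such points $y$, because their frequency is fixed by $\nu$. To see the effect, take $a_k\in[0,1)$ with $\sum_ka_k<\infty$. Start from $[0,1]$, and at stage $k$ split each of the $2^{k-1}$ current intervals in two by deleting its open middle $a_k$-fraction. What remains is a compact set $\Gamma$ of length $\lambda=\prod_k(1-a_k)>0$.

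A point deleted at stage $k$ sees $\Gamma$ at about $k$ scales, so it is worth about $k$ mistakes. This suggests the following threshold.

**Proposition 2.** *Let $\eta=\mathbb 1_\Gamma$, and consider stationary ergodic processes with uniform marginal on $[0,1]$. If $\sum_k ka_k<\infty$, the nearest neighbor rule is online consistent for all of them. Otherwise, the largest mistake rate among them is $\lambda$, and some process attains it almost surely.*

If infinitely many $a_k$ are positive, every point of $\Gamma$ is a boundary point. Thus the boundary has positive mass on both sides of the threshold. The rule always learns $\Gamma$ when $a_k=(k+1)^{-3}$, and it can fail when $a_k=(k+1)^{-2}$.

## 3 Regular measures and the index of a function

**Definition 3 (Regular measure).** The measure $\nu$ is *regular* of dimension $d>0$ if for $\nu$-almost every $x$ there is a $C\ge1$, which may depend on $x$, such that
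$$C^{-1}r^d\le\nu(B(x,r))\le Cr^d\qquad\text{for all }0<r\le1.\tag{1}$$

**Lemma 4.** *The following probability measures are regular of dimension $d$:*

*(a) any measure with a Lebesgue density on $\mathbb R^d$, under any norm;*

*(b) any measure that is upper doubling in the sense of Dasgupta and So, meaning that every ball is covered by $2^d$ balls of half its radius, and $\nu(B(x,r))\le cr^d$ for all $x,r$;*

*(c) any measure absolutely continuous with respect to a regular measure of dimension $d$.*

From now on, $\nu$ is regular. We group the scales into *blocks* $J_i=\{j:t_i\le j<t_{i+1}\}$, where
$$t_1=64,\qquad t_{i+1}=2^{\sqrt{t_i}}.$$
The sequence begins $64,\ 256,\ 2^{16},\ 2^{256}$.

**Definition 5 (Index).** Let $W_j(x)=\{y\in B(x,2^{-j}):\eta(y)\ne\eta(x)\}$. For $x$ in the support of $\nu$, put
$$\beta_j(x)=\frac{\nu(W_j(x))}{\nu(B(x,2^{-j}))},\qquad D_i(x)=\sum_{j\in J_i}\beta_j(x).$$
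For $S\subset\mathbb N$, let $\phi(S)=\nu\{x:\sum_{i\in S}D_i(x)=\infty\}$. The *index* of $\eta$ under $\nu$ is
$$\theta=\inf\Big\{\max_{l\le k}\phi(S_l)\ :\ k<\infty,\ \ \mathbb N=S_1\sqcup\dots\sqcup S_k\Big\}.$$

**Theorem 6 (Characterization).** *The nearest neighbor rule is online consistent on $\eta$ for every stationary ergodic process with marginal $\nu$ if and only if $\theta=0$.*

The two directions are Theorems 10 and 12.

Two observations often determine the index. First, $\theta\le\phi(\mathbb N)=\nu\{\sum_j\beta_j=\infty\}$. Second, if $b_j\ge0$ are numbers with $\sum_jb_j=\infty$, then
$$\beta_j(x)\ge c(x)\,b_j\ \text{ for all } j\ge 1 \text{ and } x\in E,\text{ with }c(x)>0\quad\Longrightarrow\quad\theta\ge\nu(E).\tag{2}$$
This holds because $\sum_j b_j$ diverges over the blocks in some part of any finite partition.

Both directions of Theorem 6 are proved on compact sets where the constants are uniform.

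**Definition 7 (Core).** A *core* is a finite family $\mathcal P$ of disjoint compact sets, called *cells*. Each cell has positive mass and a single label, and (1) holds with one constant $C$ on their union $F$. The core is *$\zeta$-fine* if $\nu(F^c)<\zeta$ and all cells have diameter less than $\zeta$.

By separability and inner regularity, $\zeta$-fine cores exist for every $\zeta>0$. Given a core, we write $\lesssim$ for an inequality up to a factor depending only on $C$ and $d$. We call $i$ *large* if distinct cells are more than $2^{1-t_i/2}$ apart.

We use two consequences of (1). The first is
$$\nu(F\cap B(y,r))\le C(2r)^d\qquad\text{for all }y\in\mathcal X,\ r>0.\tag{3}$$
The second is a *packing bound*. For $r\le1$, an $r$-separated subset of $F$ has $\lesssim r^{-d}$ points, and $\lesssim1$ of them lie in any ball of radius $2r$. This follows by adding the masses of the disjoint balls of radius $r/2$ around the points.

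**Lemma 8 (Sparse balls).** *Let $E$ be Borel and $\kappa>0$. Let $U$ be the union of all balls $B(x,r/5)$ with $x\in F$, $r\le1$ and $\nu(E\cap B(x,r))\le\kappa r^d$. Then $\nu(E\cap U)\le5^dC\kappa$.*

Call $x\in F$ *clean at $i$* if $\sum_{t_i/2\le j<t_i}\beta_j(x)\le2^i$. Very few wrong labels lie close to clean points.

**Lemma 9 (Wrong labels near clean points).** *Let $H_i$ be the union of the sets $W_{t_i}(x)$ over all $x$ that are clean at $i$. Then $H_i$ is Borel and $\nu(H_i)\lesssim|\mathcal P|\,2^i/t_i$.*

## 4 Consistency for functions with zero index

**Theorem 10 (Upper bound).** *For every stationary ergodic process with marginal $\nu$,*
$$\limsup_{N\to\infty}M_N/N\le\min\{3\theta,\ \phi(\mathbb N)\}\qquad\text{a.s.}$$

We charge each mistake to the neighbor that caused it. By packing, an instance is charged a bounded number of times per scale. The next lemma, which is deterministic, bounds the charge from block $i$ by a function $K_i$ of that instance alone.

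**Lemma 11 (Charging).** *Fix a core, a large $i_0$, and $\kappa>0$. For $i\ge i_0$, let $G_i\subset F$ be a Borel set on which $D_i\le1$. There are Borel sets $G_i'\subset G_i$, each determined by $G_i$ and $\kappa$, and functions $K_i\ge0$, with*
$$\nu(G_i\setminus G_i')\lesssim\kappa,\qquad\int K_i\,d\nu\lesssim\frac1\kappa\int_{G_i}D_i\,d\nu,$$
*such that the following holds. For every $i\ge i_0$ and every sequence $X_1,\dots,X_N$ that avoids $H_{i+3}$,*
$$M_N\le\sum_{n\le N}\mathbb 1\{X_n\notin G_i'\cap G_{i+1}'\cap G_{i+2}'\}+C_1\sum_{n\le N}(K_i+K_{i+1}+K_{i+2})(X_n)+C_12^{dt_i},\tag{4}$$
*where $C_1\lesssim1$.*

At time $N$ we use the index $i=i(N)$ defined by $2^{t_i^2}\le N<2^{t_{i+1}^2}$. The last term of (4) is then $o(N)$. Since $\log_2t_{i+3}=2^{\sqrt{t_{i+1}}/2}$, Lemma 9 gives
$$\sum_i2^{t_{i+1}^2}\,\nu(H_{i+3})<\infty.\tag{5}$$

*Proof of Theorem 10.* Fix a core, $\kappa>0$, a partition $S_1,\dots,S_k$ of $\mathbb N$, and $\theta'>\max_l\phi(S_l)$. For $i_0$ large enough, each of the sets
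$$G^{(l)}=\Big\{x\in F:\sum_{i\in S_l,\ i\ge i_0}D_i(x)\le1\Big\}$$
satisfies $\nu(F\setminus G^{(l)})<\theta'$. Apply Lemma 11 with $G_i=G^{(l)}$ for $i\in S_l$. By (5) and the Borel–Cantelli lemma, almost surely (4) holds with $i=i(N)$ for all large $N$.

We have $\sum_i\int K_i\,d\nu\lesssim k/\kappa<\infty$. For any fixed $m$, the second sum in (4) is eventually at most $\sum_{n\le N}\sum_{i\ge m}K_i(X_n)$. Applying the ergodic theorem and letting $m\to\infty$ shows that it is $o(N)$ almost surely.

The first sum in (4) counts visits to a set that depends on $N$. Only finitely many such sets occur, and each has mass at most $\nu(F^c)+\min\{k,3\}(\theta'+O(\kappa))$. By the ergodic theorem, this quantity bounds the mistake rate almost surely.

Let $\kappa\to0$, and then $\nu(F^c)\to0$. The infimum over partitions gives $3\theta$, and the partition with $k=1$ gives $\phi(\mathbb N)$. ∎

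## 5 Non-convergence for generic stationary processes

Let $T$ be an invertible, ergodic, measure-preserving map of a nonatomic standard probability space $\Omega$. Let $\mathcal L_\nu$ be the set of measurable maps $f:\Omega\to\mathcal X$ with law $\nu$. It is a nonempty complete metric space under $\mathbb E\min\{\rho(f,g),1\}$. Each $f\in\mathcal L_\nu$ gives a stationary ergodic process $X_n=f\circ T^n$ with marginal $\nu$. We write $M_N(f)$ for the number of times up to $N$ at which every nearest neighbor has the wrong label.

**Theorem 12 (Lower bound).** *For all $f$ in a dense $G_\delta$ subset of $\mathcal L_\nu$,*
$$\limsup_{N\to\infty}M_N(f)/N\ge\theta\qquad\text{a.s.}$$

We will hide copies of Example 1 inside any given process, moving most instances only slightly and leaving the marginal unchanged.

### 5.1 Stars

**Definition 13 (Star).** An *$i$-star* in a cell $P$ is a sequence $(y,x_1,\dots,x_k)$ with $1\le k<2t_{i+1}$. Its *leaves* $x_l$ lie in $P$, its *hub* $y$ has a label different from that of $P$, and
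$$\rho(x_l,y)<2^{-t_i/2}\quad\text{for all }l,\qquad\rho(x_l,y)<\rho(x_l,x_m)\quad\text{for all }m<l.$$
For a finite measure $\Lambda$ on stars, the *leaf intensity* is the measure $A\mapsto\int\#\{l:x_l\in A\}\,d\Lambda$. The *hub intensity* is the measure $A\mapsto\Lambda\{y\in A\}$.

For large $i$, the hub lies outside $F$. Indeed, it has the wrong label for $P$ and is too close to $P$ to lie in another cell.

To preserve the marginal, all the intensities we use must sum to at most $\nu$. Different blocks compete for the same hubs, so we give block $i$ the share
$$w_i=2^{-i-2}+\tfrac14\,\mathbb 1_{H_i\setminus Z_i},\qquad\text{where } Z_i=\bigcup_{l\ge i+2}H_l.$$
A point lies in $H_i\setminus Z_i$ for at most two values of $i$, so $\sum_iw_i\le1$. With $A_j(x)=W_j(x)\setminus W_{j+1}(x)$ and $c=1/(2^{d+1}C)$, define on $F$
$$V_i(x)=c\sum_{t_i/2\le j<2t_{i+1}}2^{jd}\int_{A_j(x)}w_i\,d\nu.$$
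The next two lemmas say that this share of hubs supports leaves of density $V_i$, and that little is lost by sharing.

**Lemma 14 (Building stars).** *Let $i$ be large and let $u$ be Borel with $0\le u\le V_i$ on $F$. For each cell $P$ there is a finite measure on $i$-stars in $P$ with leaf intensity $u\mathbb 1_P\,\nu$. The hub intensities of these measures sum to at most $w_i\mathbb 1_{F^c}\,\nu$.*

**Lemma 15 (Sharing hubs).** *There are functions $\xi_i\ge0$ with $\sum_i\int_F\xi_i\,d\nu<\infty$ such that $\min\{D_i,1\}\lesssim V_i+\xi_i$ on $F$.*

### 5.2 From stars to processes

A single block may support very few leaves. The process therefore saves them for rare stretches of time, during which it spends them in many cells at once. In the next definition, $p_i$ is the fraction of time given to block $i$.

**Definition 16 (Plan).** An *$(\alpha,\delta)$-plan* for a core consists of a finite set $I$ of large indices and, for each $i\in I$:

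- a weight $p_i\ge2^{-i}$;
- a family $\mathcal A_i$ of cells with total mass at least $\alpha$;
- for each $P\in\mathcal A_i$, a finite measure $\Lambda_{i,P}$ on $i$-stars in $P$ whose leaf intensity has total mass $p_i\nu(P)$.

We require that $\delta\le\sum_{i\in I}p_i\le1$, and that all the hub and leaf intensities together sum to at most $\nu$.

**Lemma 17 (Plans exist).** *Let $\alpha>0$ and $0<\delta\le1/2$. A core with $\alpha+\delta+\nu(F^c)<\theta$ has $(\alpha,\delta)$-plans with $\min I$ arbitrarily large.*

**Lemma 18 (Executing a plan).** *Fix $f\in\mathcal L_\nu$, $\zeta\in(0,1)$, and a $\zeta$-fine core. Put $N_i=t_{i+1}^2$. For every $(\alpha,\delta)$-plan with $\min I$ sufficiently large, there is a $g\in\mathcal L_\nu$ such that*
$$\Pr\big(\rho(f,g)>\zeta\big)\le3\zeta\qquad\text{and}\qquad\Pr\Big(\max_{i\in I}\frac{M_{N_i}(g)}{N_i}\ge\alpha-2\sqrt\zeta\Big)\ge\delta-4\sqrt\zeta.$$

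*Proof of Theorem 12.* Fix $0<\alpha<\theta$, let $\delta=(\theta-\alpha)/3$, and set
$$\mathcal U_m=\big\{f\in\mathcal L_\nu:\ \Pr\big(M_N(f)>\alpha N\text{ for some }N\ge m\big)>\delta/2\big\}.$$
Applying Lemmas 17 and 18 to $(\alpha+\delta,\delta)$-plans, with $\zeta\to0$, shows that $\mathcal U_m$ is dense.

To see that it is open, let $f_k\to f$ in $\mathcal L_\nu$. Two sufficiently close points of a core lie in the same cell, so $\limsup_k\Pr(\eta(f_k)\ne\eta(f))\le2\nu(F^c)$ for every core. This probability therefore tends to zero. Every subsequence thus has a further subsequence along which, almost surely, each instance converges and its label is eventually that of the limit. A time counted by $M_N(f)$ is described by a strict inequality between distances, so $\liminf_k M_N(f_k)\ge M_N(f)$ along that subsequence. By Fatou's lemma, $\mathcal U_m$ is open.

By Baire's theorem, $\bigcap_m\mathcal U_m$ is a dense $G_\delta$. For $f$ in this set, the mistake rate is at least $\alpha$ with probability at least $\delta/2$.

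We claim that $\limsup_N M_N(f)/N$ is $T$-invariant, and hence almost surely constant. Deleting $X_1$ affects time $n$ only if $X_1$ is a nearest neighbor of $X_n$. Take a neighborhood $U$ of $X_1$ from a countable base, and a compact set $F$. The affected instances in $F\setminus U$ are uniformly separated, so there are finitely many. The other affected times have upper density at most $\nu(U)+\nu(F^c)$. This can be made arbitrarily small, because $\nu$ is nonatomic and tight. The claim follows.

So the rate is at least $\alpha$ almost surely. Intersect over rational $\alpha\in(0,\theta)$ to finish. ∎

## 6 Consistency in expectation and under ergodic domination

For the expected number of mistakes, the criterion is simpler and stationarity gives no advantage.

**Theorem 19 (Consistency in expectation).** *The following are equivalent:*

*(i) $D_i\to0$ in $\nu$-measure;*

*(ii) $\mathbb EM_N/N\to0$, uniformly over all processes in which each $X_n$ has law $\nu$;*

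*(iii) $\mathbb EM_N/N\to0$ for every stationary ergodic process with marginal $\nu$.*

We now return to the hypothesis of Dasgupta and So. A stationary ergodic process is ergodically dominated by $\nu$ exactly when its marginal is absolutely continuous with respect to $\nu$. Define the *essential boundary*
$$\partial^*\eta=\{x:\nu(W_j(x))>0\text{ for all }j\}.$$
This is the boundary of $\eta$ when the labels of null sets are ignored.

**Corollary 20.** *The nearest neighbor rule is online consistent on $\eta$ for every stationary ergodic process that is ergodically dominated by $\nu$ if and only if $\nu(\partial^*\eta)=0$. Moreover, there are marginals $\mu$, equivalent to $\nu$ and arbitrarily close to it in total variation, for which some stationary ergodic process has mistake rate $\mu(\partial^*\eta)$ almost surely.*

Finally, the index can be as large as one, and the condition $\theta=0$ cannot be replaced by either of the simpler conditions on its two sides.

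**Proposition 21.** *For the uniform measure on $[0,1]$, there is a binary label function with each of the following properties:*

*(a) $\theta=1$;*

*(b) $D_i\to0$ in measure, but $\theta>0.99$;*

*(c) $\theta=0$, but $\sum_j\beta_j=\infty$ on a set of mass greater than $0.99$.*

## 7 Related work

**Nearest neighbor rule.** For i.i.d. data, consistency for functions with negligible boundary goes back to Cover and Hart (1967). The role of Lebesgue points, which here means the condition $\beta_j\to0$, was developed by Devroye (1981) and Cesari and Colomboni (2020). Pestov (2025) characterizes the complete separable spaces in which the rule is consistent for all noiseless i.i.d. problems.

For dependent data, Kulkarni and Posner (1995) allow arbitrary sequences under continuity assumptions, Holst and Irle (2001) treat models that include hidden Markov chains, and Gao, Hou and Lin (2026) study nearest neighbor radii. The closest work is Dasgupta and So (2024), continued for noisy labels and $k_n$ neighbors by Bhattacharjee, So and Dasgupta (2025). The idea of charging an instance a bounded number of times per scale comes from their 2024 long-term influence bound. They control the fine scales through uniform domination, whereas we must control them through $\eta$.

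**Learning from ergodic processes.** Györfi, Morvai and Yakowitz (1998) and Nobel (1999) prove limits on forecasting and on batch classification from ergodic data. In the realizable online setting, however, all stationary ergodic processes are learnable (Hanneke, 2021). Blanchard (2022) shows that it suffices to cap the number of times each instance is used as a neighbor. The failures found here are therefore failures of the rule.

Our stars generalize Blanchard's geometric sequences. His hubs come from a null set, while ours must be paid for out of the marginal, and this constraint produces the criterion. Combining Rokhlin towers with Baire category is a standard method in ergodic theory; see del Junco and Rosenblatt (1979). The threshold in Proposition 2 is equivalent to $\sum|G|\log(1/|G|)<\infty$ over the gaps $G$ of $\Gamma$, which is the Beurling–Carleson condition (Carleson, 1952).

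We leave open the exact worst-case rate within $[\theta,3\theta]$, and the form of the criterion for measures that are not regular.

## References

- R. Bhattacharjee, G. So and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*, 2025.
- M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.
- L. Carleson. Sets of uniqueness for functions regular in the unit circle. *Acta Math.* 87, 1952.
- T. Cesari and R. Colomboni. A nearest neighbor characterization of Lebesgue points in metric measure spaces. arXiv:2007.03937, 2020.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory* 13, 1967.
- S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024. arXiv:2410.23644.
- A. del Junco and J. Rosenblatt. Counterexamples in ergodic theory and number theory. *Math. Ann.* 245, 1979.
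- L. Devroye. On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE Trans. PAMI* 3, 1981.
- E. Fix and J. Hodges. Discriminatory analysis, nonparametric discrimination. USAF School of Aviation Medicine, 1951.
- Y. Gao, Y. Hou and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.
- L. Györfi, G. Morvai and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inf. Theory* 44, 1998.
- S. Hanneke. Learning whenever learning is possible. *JMLR* 22, 2021.
- J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.
- M. Holst and A. Irle. Nearest neighbor classification with dependent training sequences. *Ann. Statist.* 29, 2001.
- S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory* 41, 1995.
- A. Nobel. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27, 1999.
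- V. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.
- P. Shields. *The Theory of Bernoulli Shifts*. University of Chicago Press, 1973.

## A Proofs for Section 2

*Proof of Proposition 2.* Every ball of radius $2^{-j}$ has mass between $2^{-j}$ and $2^{1-j}$. In any pair of points with different labels, one lies in $\Gamma$ and the other in a gap. There are at most $2^{k-1}$ gaps of stage $k$, with total length at most $a_k$. By Fubini's theorem,
$$\int\beta_j\,d\nu\le4\,\nu\{y\notin\Gamma:\rho(y,\Gamma)<2^{-j}\}\le4\sum_k\min\{a_k,2^{k-j}\}.\tag{6}$$
Splitting at $j=2k$ gives
$$\sum_{j\ge1}\min\{a_k,2^{k-j}\}\le2ka_k+2^{-k}.\tag{7}$$
So $\sum_kka_k<\infty$ implies $\phi(\mathbb N)=0$, and Theorem 10 gives consistency.

Now suppose $\sum_kka_k=\infty$, and let $x\in\Gamma$. An interval that remains after stage $j+1$ and contains $x$ lies in $B(x,2^{-j})$. For $k>j+1$, its gaps of stage $k$ have total length $2^{-j-1}a_k\prod_{l<k}(1-a_l)$. Hence
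$$\beta_j(x)\ge\frac\lambda4\sum_{k>j+1}a_k.$$
The right side is not summable in $j$, so $\theta\ge\lambda$ by (2). Off $\Gamma$ we have $\beta_j=0$ eventually, so $\phi(\mathbb N)\le\lambda$. Apply Theorems 10 and 12. ∎

## B Proofs for Section 3

We use the basic covering theorem (Heinonen, 2001, Theorem 1.2): any family of balls with bounded radii has a disjoint subfamily whose fivefold enlargements cover its union. In a separable space, the subfamily is countable.

*Proof of Lemma 8.* Choose disjoint balls $B(x_k,r_k/5)$ from the family such that the balls $B(x_k,r_k)$ cover $U$. Then
$$\nu(E\cap U)\le\kappa\sum_kr_k^d\le5^dC\kappa\sum_k\nu(B(x_k,r_k/5))\le5^dC\kappa.\qquad∎$$

*Proof of Lemma 9.* Fix a label $a$ that occurs in $F$. The clean points with label $a$ contribute the intersection of an open set with $E=\{\eta\ne a\}$, which is Borel.

By averaging, each such point $x$ has a scale $j\in[t_i/2,\,t_i-3]$ with $\beta_j(x)\le2^{i+2}/t_i$. For $r=2^{-j}$ we have
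$$r/5\ge2^{-t_i}\qquad\text{and}\qquad\nu(E\cap B(x,r))\le C2^{i+2}t_i^{-1}r^d.$$
By Lemma 8, the contribution has mass $\lesssim2^i/t_i$. There are at most $|\mathcal P|$ labels to consider. ∎

*Proof of Lemma 4.* It suffices to check (1) for small $r$. Part (a) follows from the Lebesgue differentiation theorem.

For (b), only the lower bound is in question. Fix a ball of radius $R$ and positive mass. Repeated covering gives nested Borel partitions of it, in which each set at level $j$ lies in a ball of radius $R2^{-j}$ and has at most $2^d$ children. Let $Q_j(x)$ be the level-$j$ set containing $x$, and let $Y_j(x)=2^{-jd}/\nu(Q_j(x))$. For each level-$j$ set $Q$ of positive mass,
$$\int_QY_{j+1}\,d\nu\le2^d\,2^{-(j+1)d}=\int_QY_j\,d\nu.$$
So $(Y_j)$ is a nonnegative supermartingale, and $\sup_jY_j(x)<\infty$ almost everywhere. Since $Q_j(x)\subset B(x,2R2^{-j})$, the lower bound holds almost everywhere on the ball. Let $R\to\infty$.

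For (c), let $\mu=g\nu$ and take a core for $\nu$. Apply Lemma 8 to $E=\{g>1/k\}$ and let $\kappa\to0$. This gives the lower bound for $\mu$ at almost every point of $E\cap F$.

For the upper bound, consider the balls with $x\in F$, $r\le1$ and $\mu(B(x,r))>sr^d$. Any disjoint subfamily has $\sum_l r_l^d\le1/s$. By the covering theorem, their union has $\nu$-mass at most $5^dC/s$. Let $s\to\infty$, and then let $k\to\infty$ and $\nu(F^c)\to0$. ∎

## C Proofs for Section 4

*Proof of Lemma 11.* Let $G_i'=G_i\setminus U$, where $U$ comes from Lemma 8 with $E=G_i$. Then $\nu(G_i\setminus G_i')\lesssim\kappa$, and
$$\nu(G_i\cap B(x,r))>\kappa r^d\qquad\text{for }x\in G_i',\ r\le1.$$
For $j\in J_i$, let $E_j=\bigcup_{x\in G_i'}W_{j+1}(x)$, which is Borel as in Lemma 9. Set $K_i=\sum_{j\in J_i}\mathbb 1_{E_j}$.

Suppose $y\in W_{j+1}(x)$ with $x\in G_i'$. Every $x'\in G_i\cap B(x,2^{-j-1})$ lies in the same cell as $x$, so $y\in W_j(x')$. These points $x'$ have mass at least $\kappa2^{-(j+1)d}$. By Fubini's theorem,
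$$\kappa2^{-(j+1)d}\,\nu(E_j)\le\int_{G_i}\nu(W_j(x'))\,\nu(dx')\le C2^{-jd}\int_{G_i}\beta_j\,d\nu.$$
Dividing by $\kappa2^{-(j+1)d}$ and summing over $j\in J_i$ gives the bound on $\int K_i\,d\nu$.

To prove (4), consider a mistake with $X_n\in G_i'\cap G_{i+1}'\cap G_{i+2}'$, and let $r_n=\rho(X_n,\tilde X_n)$. For any $r$, the instances with $r_n\ge r$ are $r$-separated. There are three cases.

- Suppose $r_n\ge2^{-t_i-1}$. By the packing bound, this happens $\lesssim2^{dt_i}$ times.
- Suppose $r_n<2^{-t_{i+3}-1}$. Since $D_{i+2}(X_n)\le1$ and $t_{i+2}\le t_{i+3}/2$, the point $X_n$ is clean at $i+3$. Then $\tilde X_n\in H_{i+3}$, which is excluded.
- Otherwise, $2^{-j-2}\le r_n<2^{-j-1}$ for some $j\in J_i\cup J_{i+1}\cup J_{i+2}$, and $\tilde X_n\in E_j$. By the packing bound, for fixed $j$ and $m$ this happens $\lesssim1$ times with $\tilde X_n=X_m$.

Summing the last case over $j$ and $m$ gives the middle term of (4). ∎

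## D Proofs for Section 5

*Proof of Lemma 14.* Fix $P$. Given a point $y$, form a random sequence as follows. Choose a parity uniformly at random. For each $j$ of that parity with $t_i/2\le j<2t_{i+1}$, in increasing order, independently append at most one leaf, drawn from the $\nu$-density
$$q_j(x)=2c\,2^{jd}\,\frac{u(x)}{V_i(x)}\,\mathbb 1\{x\in P,\ y\in A_j(x)\},$$
where $0/0=0$. This is possible because (3) gives $\int q_j\,d\nu\le2^{d+1}Cc=1$. Integrate the law of this sequence against $w_i(y)\nu(dy)$, and discard the sequences with no leaves.

If $x$ and $x'$ are leaves added at scales $j$ and $j'\ge j+2$, then
$$\rho(x,x')>2^{-j-1}-2^{-j'}\ge2^{-j'}>\rho(x',y).$$
So the remaining sequences are $i$-stars. Their leaf intensity has density
$$\sum_j\tfrac12\cdot2c\,2^{jd}\,\frac{u(x)}{V_i(x)}\int_{A_j(x)}w_i\,d\nu=u(x)\qquad\text{at }x\in P.$$
Their hub intensity is at most $w_i\nu$, and it is carried by the points of $F^c$ within $2^{-t_i/2}$ of $P$. These sets are disjoint for different cells. ∎

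*Proof of Lemma 15.* For $x\in F$, let
$$\Sigma_i(x)=\sum_{t_i/2\le j<t_{i+1}}2^{jd}\int_{W_j(x)}w_i\,d\nu.$$
The set $W_j(x)$ is the union of the sets $A_l(x)$ for $j\le l<2t_{i+1}$ and a remainder of mass at most $C2^{-2dt_{i+1}}$. Since $\sum_{j\le l}2^{jd}\lesssim2^{ld}$, we get
$$\Sigma_i(x)\lesssim V_i(x)+2^{-dt_{i+1}}.$$

For a lower bound, note that $2^{jd}\nu(W_j(x))\ge\beta_j(x)/C$. If $x$ is not clean at $i$, then $w_i\ge2^{-i-2}$ gives $\Sigma_i(x)\ge1/(4C)$.

If $x$ is clean at $i$, then $W_j(x)\subset H_i$ for $j\in J_i$, so $w_i\ge1/4$ on $W_j(x)\setminus Z_i$. Therefore
$$4\Sigma_i(x)\ge\frac{D_i(x)}C-\xi_i'(x),\qquad\text{where }\xi_i'(x)=\sum_{j\in J_i}2^{jd}\,\nu\big(Z_i\cap B(x,2^{-j})\big).$$

In both cases, the claimed inequality holds with $\xi_i=\xi_i'+2^{-dt_{i+1}}$. By Fubini's theorem, (3) and Lemma 9,
$$\int_F\xi_i'\,d\nu\lesssim t_{i+1}\,\nu(Z_i)\lesssim|\mathcal P|\,2^i\,t_{i+1}/t_{i+2},$$
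which is summable. ∎

*Proof of Lemma 17.* We build the plan greedily, starting from any large $i_0$. Let $v_i=\min\{V_i,\delta\}$. A function $R_i:F\to[0,1]$ records the leaf density still available, with $R_{i_0}=1$.

At step $i$, let $\bar v_i(P)$ be the $\nu$-average of $v_iR_i$ over $P$. Let $p_i$ be the largest number for which
$$\mathcal A_i=\{P:\bar v_i(P)\ge p_i\}$$
has total mass at least $\alpha$. It exists because $\nu(F)>\alpha$, and $0\le p_i\le\delta$. By maximality, the union $U_i$ of the cells with $\bar v_i(P)>p_i$ has mass less than $\alpha$.

If $p_i<2^{-i}$, set $R_{i+1}=R_i$. Otherwise add $i$ to $I$, and let $u_i=p_iv_iR_i/\bar v_i(P)$ on each $P\in\mathcal A_i$, with $u_i=0$ elsewhere. Then $u_i\le\min\{V_i,R_i\}$, and $\int_Pu_i\,d\nu=p_i\nu(P)$ for $P\in\mathcal A_i$. Set $R_{i+1}=R_i-u_i$. Stop as soon as $\sum_{i\in I}p_i\ge\delta$.

If the procedure stops, this sum is at most $2\delta\le1$. Apply Lemma 14 to each $u_i$. The leaf intensities sum to at most $\mathbb 1_F\nu$, because $\sum u_i\le1$. The hub intensities sum to at most $\mathbb 1_{F^c}\nu$, because $\sum w_i\le1$. So we have a plan.

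Suppose it never stops. Then $\sum_{i\ge i_0}p_i\le\delta+1$. The limit $R=\lim R_i$ satisfies $\int_F(1-R)\,d\nu\le\delta$, so it vanishes on a set of mass at most $\delta$. Also,
$$\sum_{i\ge i_0}\int_{F\setminus U_i}v_iR\,d\nu\le\sum_{i\ge i_0}p_i<\infty.$$
The sets $U_i$ take finitely many values. For each value $U$, let $S_U=\{i\ge i_0:U_i=U\}$. At almost every $x\in F\setminus U$ with $R(x)>0$, the series $\sum_{i\in S_U}v_i(x)$ converges. Then $\sum_{i\in S_U}V_i(x)$ converges, and by Lemma 15 so does $\sum_{i\in S_U}D_i(x)$. Hence
$$\phi(S_U)\le\nu(F^c)+\alpha+\delta<\theta.$$
The sets $S_U$ and the finite set $\{i<i_0\}$ partition $\mathbb N$. This contradicts the definition of $\theta$. ∎

For the last lemma we use the strong form of Rokhlin's lemma (Shields, 1973). For $T$ as in Section 5, any finite partition of $\Omega$, any $h\in\mathbb N$ and any $\zeta>0$, there is a set $\Omega_0$, independent of the partition, such that $T\Omega_0,\dots,T^h\Omega_0$ are disjoint and have total probability at least $1-\zeta$.

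*Proof of Lemma 18.* Let $X_n=f\circ T^n$. We first build a process $\mathbb X'$ using extra randomness, and then copy it into $\Omega$.

*Step 1: a stationary process with marginal $\nu$.* Draw a *regime* $\iota$, equal to $i\in I$ with probability $p_i$ and to 0 otherwise. Let $\mathcal A_0$ be empty.

For each $i\in I$ and $P\in\mathcal A_i$, form a *stream* of points by concatenating independent stars. The initial star is drawn from $\Lambda_{i,P}$ biased by length, and is entered at a uniformly random position. The later stars are drawn from normalized $\Lambda_{i,P}$. The pair (current star, position) is then a Markov chain started from its invariant law, so the stream is stationary. Each term has law $\tau_{i,P}/\tau_{i,P}(\mathcal X)$, where $\tau_{i,P}$ is the sum of the hub and leaf intensities. The regime, the streams and $\mathbb X$ are independent.

Call time $n$ *active* if $X_n$ lies in a cell $P\in\mathcal A_\iota$. In that case, let $X_n'$ be the next unused term of the stream for $(\iota,P)$. Since $\tau_{i,P}(\mathcal X)\ge p_i\nu(P)$,
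$$\mu:=\Pr(n\text{ is active},\ X_n'\in\cdot\,)=\sum_{i,P}\frac{p_i\nu(P)}{\tau_{i,P}(\mathcal X)}\,\tau_{i,P}\le\nu.$$
Hubs lie outside $F$, so at an active time $X_n'\in P$ implies $X_n\in P$. It follows that
$$(\nu-\mu)(P)\ge\Pr(n\text{ is inactive},\ X_n\in P).$$

At an inactive time with $X_n\in P$, draw $X_n'$ afresh from the normalized restriction of $\nu-\mu$ to $P$. By the last display, this uses no more than $\nu-\mu$. The part of $\nu$ still unused has total mass $\nu(F^c)$. When $X_n\notin F$, draw $X_n'$ afresh from its normalization.

Now each $X_n'$ has law $\nu$. If $X_n$ and $X_n'$ both lie in $F$, they lie in the same cell, so they share a cell with probability at least $1-2\zeta$. Shifting time by one step shifts at most one stream, chosen independently of the streams. Hence $(\mathbb X,\mathbb X')$ is stationary, even conditionally on $\iota$.

*Step 2: counting mistakes.* Condition on $\iota=i\in I$, and write $N=N_i$ and $\ell=2t_{i+1}$. In this step, constants may depend on the core but not on the plan.

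List the points in the first $N+1$ stars of each stream of regime $i$, together with the fresh draws up to time $N$. The list has $O(N\ell)$ points and includes $X_1',\dots,X_N'$.

Each of its $O(N)$ non-initial stars is independent of the rest of the list. The total mass of $\Lambda_{i,P}$ is at least $2^{-i}\nu(P)/\ell$, so such a star has leaf intensity at most $O(2^i\ell)\,\mathbb 1_P\nu$. By (3), the probability that some leaf of a non-initial star lies within $2^{-t_i/2}$ of a listed point outside its own star is
$$O\big(N\cdot N\ell\cdot2^i\ell\cdot2^{-dt_i/2}\big)=O\big(2^{\,i+6\sqrt{t_i}-dt_i/2}\big).$$
This tends to zero as $i\to\infty$. Outside this event, every leaf of a non-initial star that is played by time $N$ has its own hub as its unique nearest neighbor, and so is a mistake.

Initial stars occupy at most $|\mathcal P|\ell=o(N)$ times. By the ergodic theorem for $\mathbb X$, applied to the finitely many cells, at least $(\alpha-\zeta/2)N$ times are active with probability tending to one. Let $\gamma$ be the fraction of times $n\le N$ with $X_n'\notin F$; this accounts for all hubs. If $\min I$ is large enough, then
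$$M_N(\mathbb X')/N\ge\alpha-\zeta-\gamma$$
with conditional probability at least $1-\zeta$.

By conditional stationarity, $\mathbb E[\gamma\,\mathbb 1\{\iota\in I\}]\le\nu(F^c)<\zeta$. Markov's inequality gives $\Pr(\iota\in I,\ \gamma>\sqrt\zeta)\le\sqrt\zeta$. Therefore
$$\Pr\Big(\max_{i\in I}\frac{M_{N_i}(\mathbb X')}{N_i}\ge\alpha-2\sqrt\zeta\Big)\ge\delta-2\sqrt\zeta.\tag{8}$$

*Step 3: copying into $\Omega$.* Let $\bar N=\max_{i\in I}N_i$ and take an integer $h\ge\bar N/\zeta$. The *name* of $\omega\in\Omega$ records, for each $n\le h$, which member of $\mathcal P\cup\{F^c\}$ contains $X_n(\omega)$. Take $\Omega_0$ from Rokhlin's lemma, independent of the name.

For each name of positive probability, the part of $\Omega_0$ with that name is nonatomic. So it carries a random vector $(Y_1,\dots,Y_h)$ whose law is that of $(X_1',\dots,X_h')$ given the name. Define $g(T^n\omega)=Y_n(\omega)$ for $\omega\in\Omega_0$ and $1\le n\le h$. On the rest of $\Omega$, let $g$ have conditional law $\nu$.

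By independence, the law of (name, $Y_1,\dots,Y_h$) on $\Omega_0$ equals that of (name, $X_1',\dots,X_h'$). Hence $g\in\mathcal L_\nu$, and $f$ and $g$ share a cell with probability at least $1-3\zeta$.

On each level $T^k\Omega_0$ with $1\le k\le h-\bar N$, stationarity shows that $(g\circ T^n)_{n=1}^{\bar N}$ has the law of $(X_n')_{n=1}^{\bar N}$. These levels have total probability at least $1-2\zeta$, so (8) gives the result. ∎

## E Proofs for Section 6

*Proof of Theorem 19.* Assume (i), and apply Lemma 11 with $G_i=\{x\in F:D_i(x)\le1\}$. Then $\nu(F\setminus G_i)\to0$, and $\int K_i\,d\nu\to0$ by bounded convergence. With $i=i(N)$, the bound (4) fails with probability at most $N\nu(H_{i+3})$, which tends to zero by (5). Taking expectations gives
$$\mathbb EM_N/N\le\nu(F^c)+O(\kappa)+o(1),$$
uniformly over processes with marginals $\nu$. Let $\kappa\to0$ and then $\nu(F^c)\to0$ to obtain (ii). Clearly (ii) implies (iii).

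Suppose (i) fails, so that $\limsup_i\int\min\{D_i,1\}\,d\nu>2a$ for some $a>0$. Choose $C_0$ such that (1) holds with constant $C_0$ on a Borel set $\mathcal X_0$ of mass at least $1-a/2$. For $\zeta<a/2$, take a $\zeta$-fine core in which each cell lies inside or outside $\mathcal X_0$.

The cells inside $\mathcal X_0$ form a core with constant $C_0$, and we define $V_i$ using this smaller core. By Lemma 15,
$$\int_{F\cap\mathcal X_0}\min\{V_i,1\}\,d\nu\ge2b\qquad\text{for infinitely many }i,$$
where $b>0$ depends only on $a$, $C_0$ and $d$.

For such $i$, the cells on which $\min\{V_i,1\}$ has average at least $b$ have total mass at least $b$. On each of them, scale this function down to have average $b$, and apply Lemma 14. For large enough such $i$, this gives a $(b,b)$-plan for the full core, with $I=\{i\}$ and $p_i=b$.

Since $b$ does not depend on $\zeta$, Lemma 18 shows that
$$\{f\in\mathcal L_\nu:\ \mathbb EM_N(f)>b^2N/2\text{ for some }N\ge m\}$$
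is dense for every $m$. It is open by the argument in the proof of Theorem 12. By Baire's theorem some $f$ lies in all these sets, so (iii) fails. ∎

*Proof of Corollary 20.* Write $E=\partial^*\eta$. Any probability measure $\mu\ll\nu$ is regular by Lemma 4. Off $E$, we have $\mu(W_j(x))=0$ for all large $j$. So Theorem 10 bounds the mistake rate under marginal $\mu$ by $\mu(E)$. This proves sufficiency.

For the remaining claims, take $\varepsilon>0$ and let $\mu$ be the normalization of
$$\nu+\varepsilon\sum_{k\ge1}k^{-2}\int_E\nu\big(\,\cdot\mid W_k(z)\big)\,\nu(dz).$$
It is equivalent to $\nu$, and it tends to $\nu$ in total variation as $\varepsilon\to0$.

Let $E_a=E\cap\{\eta=a\}$ and $x\in E_a$. If $k>j$ and $z\in E_a\cap B(x,2^{-j-1})$, then $W_k(z)\subset W_j(x)$. Hence, for some $c_\varepsilon>0$ and all $j\ge1$,
$$\mu(W_j(x))\ge\frac{c_\varepsilon}j\,\nu\big(E_a\cap B(x,2^{-j-1})\big).$$
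When $\nu(E_a)>0$, both $\mu$ and $\nu(\cdot\mid E_a)$ are regular of dimension $d$. So under $\mu$ we have $\beta_j(x)\ge c(x)/j$, with $c(x)>0$, for almost every $x\in E$. By (2), the index under $\mu$ is at least $\mu(E)$. Theorem 12 completes the proof. ∎

*Proof of Proposition 21.* (a) For $k\ge1$, consider the event that the binary digits of $x$ in positions $4^k+1,\dots,4^k+k$ all vanish. These events are independent with probabilities $2^{-k}$, so almost surely finitely many occur. Let $\eta(x)$ be the parity of their number, and 0 if it is infinite.

Given $j$, take the least $k\ge1$ with $4^k\ge j+1$. On each dyadic interval of length $2^{-j-1}$, the $k$th event still has probability $2^{-k}$ and is independent of the others. So both labels have conditional probability at least $2^{-k}$ there. This gives
$$\beta_j(x)\ge2^{-k-2}\ge\frac1{8\sqrt{j+1}},$$
and $\theta=1$ by (2).

(b) Take the Cantor set with $a_k=1/(i\,t_{i+1})$ when $k=t_{i+1}$ for some $i\ge1$, and $a_k=0$ otherwise. Then $\sum_kka_k=\infty$, so $\theta=\lambda>0.99$ by Appendix A.

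Sum (6) over $j\in J_i$, for $i\ge2$. The terms with $k\le t_{i-1}$ contribute $O(2^{t_{i-1}-t_i})$. The term $k=t_i$ contributes $O(1/i)$, by (7). The terms with $k\ge t_{i+1}$ contribute at most $4t_{i+1}\sum_{k\ge t_{i+1}}a_k=O(1/i)$. Thus $\int D_i\,d\nu\to0$.

(c) List the half-open dyadic subintervals of $[0,1)$ in order of nonincreasing length as $\Delta_1,\Delta_2,\dots$, so that $|\Delta_i|\ge1/i$. Cut $\Delta_i$ into dyadic intervals of length $2^{-t_{i+1}}$, and choose in each an open subinterval of relative length $1/t_{i+1}$. Call their union $O_i$. Let $O=\bigcup_iO_i$ and $\eta=\mathbb 1_O$. Then $\nu(O)<0.01$.

If $x\in\Delta_i\setminus O$, then $\beta_j(x)\ge1/(4t_{i+1})$ for all $j\in J_i$, so $D_i(x)\ge1/8$. Every point of $[0,1)$ lies in infinitely many $\Delta_i$. Hence $\sum_j\beta_j=\infty$ almost everywhere off $O$. On the open set $O$, the series converges.

It remains to show that $\theta=0$. Let $D_i'(x)$ be the contribution to $D_i(x)$ of the wrong labels in $\bigcup_{l\ne i-1,i}O_l$. The sets $O_l$ with $l\le i-2$ comprise at most $2^{t_{i-1}+1}$ intervals. Those with $l\ge i+1$ have total mass at most $2/t_{i+2}$. As in (6),
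$$\int_{O^c}D_i'\,d\nu=O\big(2^{t_{i-1}-t_i}+t_{i+1}/t_{i+2}\big),$$
so $\sum_iD_i'<\infty$ almost everywhere off $O$.

Fix $m$. Group all but finitely many indices $i$ according to the pair $(Q,Q')$ of dyadic intervals of length $2^{-m}$ that contain $\Delta_{i-1}$ and $\Delta_i$. If $x$ lies outside $O$ and outside the closures of $Q$ and $Q'$, then $D_i(x)=D_i'(x)$ for all large $i$ in that group. So every group $S$ has $\phi(S)\le2^{1-m}$. Letting $m\to\infty$ gives $\theta=0$. ∎
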